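# Nested Averaging: The Optimal Sample Complexity of Probabilistically Robust Learning and a Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is probabilistically robust at an example if a random perturbation of the input makes its output unacceptable with probability at most $\rho$. We determine the realizable sample complexity of learning such predictors, for classes of VC dimension $d$, when the learner is allowed the discounted level $(1+\beta)\rho$. For fixed $\rho\le 1/4$ and every $0<\beta<1$, deterministic predictors need $\Theta\big((d\log\frac1{\beta\varepsilon}+\log\frac1\delta)/\varepsilon\big)$ examples, even if they are improper. The factor $\log(1/\varepsilon)$ disappears for every $\beta>1$. Randomized predictors obey a different law, in which $\log\frac1{\beta\varepsilon}$ is replaced by $\min\{\frac1\beta,\log\frac1{\beta\varepsilon}\}$. The term $1/\beta$ is attained by averaging over a random nested sequence of ensembles. The upper bounds cover multivariate regression, and the lower bounds already hold for binary classification.

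## 1 Introduction

Whether robustness requires more data is a long-standing question in learning theory. For worst-case perturbations it was answered recently: a class of VC dimension $d$ can be learned robustly from $O((d+\log(1/\delta))/\varepsilon)$ realizable examples, the same number as without an adversary [1, 2]. Many users ask only that the output be acceptable under most random perturbations. This requirement, called probabilistic robustness [3], is less well understood. Raman, Subedi and Tewari [4] showed that proper learning can be impossible. They also showed that if the tolerated probability is raised by $\gamma$, then
$$O\Big(\big(d\gamma^{-2}\log\tfrac1{\gamma\varepsilon}+\log\tfrac1\delta\big)\big/\varepsilon^2\Big)$$
examples suffice, even agnostically. This leaves open the optimal realizable sample complexity, and in particular whether the classical rate $d/\varepsilon$ can be recovered.

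We answer both questions, starting from the *discounted certificate* of Rekavandi, Ohrimenko and Rubinstein [5]. They certify an average of bounded regression outputs by widening the accepted region enough to absorb a few invalid outputs. We apply this principle to training. The bounded quantities are now the error probabilities of learned hypotheses, and the discount absorbs the hypotheses that fail to generalize to the test example. Our contributions are the following.

- We find the optimal sample complexity of deterministic predictors for every factor $1+\beta<2$. It contains a factor $\log(1/\varepsilon)$ that no improper learner can remove.
- We show that every factor above two restores the classical rate.
- We find the optimal sample complexity of randomized predictors. They attain the classical rate for every fixed $\beta>0$, and as $\varepsilon\to0$ the price is of order exactly $1/\beta$.

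The argument has four stages. (**i**) We bound the risk of a single consistent hypothesis. (**ii**) We show that independently trained hypotheses rarely fail together, which handles factors above two. (**iii**) We introduce nested averaging to handle small discounts. (**iv**) We prove matching lower bounds.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences. We make the usual measurability assumptions of PAC learning.

**Accepted Regions.** An example is a pair $w=(x,y)$, and predictors take values in $\mathbb R^t$. The label determines an accepted region $\mathbf N(y)$, which we take to be a product of intervals, as in [5]. For a class $\mathcal H$ of deterministic hypotheses, $d\ge1$ bounds the VC dimension of the error sets
$$E(h)=\{(z,y):h(z)\notin\mathbf N(y)\},\qquad h\in\mathcal H.$$
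Binary classification is the case $\mathbf N(y)=\{y\}$ with outputs and labels in $\{0,1\}$. There this dimension is the VC dimension of $\mathcal H$.

**Perturbation Model.** Each input $x$ has a known perturbation law $\mu_x$. For a predictor $f$ and an unknown distribution $D$ of examples, define
$$\operatorname{err}(f,w)=\mathbb P_{z\sim\mu_x}\{f(z)\notin\mathbf N(y)\},\qquad R_\rho(f)=\mathbb P_{w\sim D}\{\operatorname{err}(f,w)>\rho\}.$$
If $f$ is randomized, the first probability includes its randomness.

**Covering Bounds.** We use two classical results.

**Lemma 1:** (Haussler [6, 7]).

*(a) For every probability measure $\nu$ on pairs $(z,y)$ and every $r\in(0,1]$, the class $\mathcal H$ can be partitioned into at most $(60/r)^d$ cells such that $\nu(E(h)\triangle E(h'))\le r$ within each cell.*

*(b) Let a class of $[0,1]$-valued functions have empirical $L_1$ covering numbers at most $\mathcal N(r)$ at radius $r$. For $u\in(0,1]$, the probability that some member with mean above $u$ vanishes on $m$ i.i.d. points is at most $4\mathcal N(u/C)e^{-um/C}$.*

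Part (a) follows from the packing bound $e(d+1)(2e/r)^d$, applied at radius $r/2$.

## 3 Probabilistically Robust Learning with a Discount

**Definition 1:** (Discounted Robust Learning). *A distribution $D$ is realizable if $R_\rho(h^*)=0$ for some $h^*\in\mathcal H$. A learner succeeds with discount $\beta>0$ if, for every realizable $D$, its output $f$ satisfies $R_{(1+\beta)\rho}(f)\le\varepsilon$ with probability at least $1-\delta$. We write $\mathcal M_{\rm det}$ and $\mathcal M_{\rm rand}$ for the number of i.i.d. examples needed when $f$ must be deterministic and when it may be randomized. Both are taken in the worst case over perturbation laws, accepted regions and classes of dimension at most $d$.*

**Remark 1:** In both cases training may be randomized, and $f$ need not belong to $\mathcal H$. The deterministic case is the realizable version of the relaxed model of [4]. Throughout, $\gamma=\beta\rho$, $0<(1+\beta)\rho<1$ and $\varepsilon,\delta\in(0,1/100]$.

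### 3.1 Learning with a Single Base Model

Call $h\in\mathcal H$ *consistent* with a sample if $\operatorname{err}(h,w)\le\rho$ for each of its examples. Under realizability such an $h$ exists almost surely. We fix a deterministic rule that selects one. Appendix A proves the first bound.

**Theorem 1:** (One Consistent Hypothesis). *Any consistent hypothesis succeeds with discount $\beta$, given $C\big(d\log\frac1{\gamma\varepsilon}+\log\frac1\delta\big)/\varepsilon$ examples.*

**The logarithm in $\varepsilon$.** In ordinary PAC learning, voting removes this factor [8]. Here voting has a cost, because a vote can err on more perturbations than any one voter does. The discount has to cover that increase.

## 4 Aggregation for Robust Learning

### 4.1 Removing the Logarithm: Large Discount Case

For $\kappa\in(0,1]$, define the ramp loss and the overlap of two hypotheses by
$$\ell(h,w)=\min\Big\{1,\frac{(\operatorname{err}(h,w)-\rho)_+}{\kappa}\Big\},\qquad \langle h,h'\rangle=\mathbb E_{w\sim D}\big[\ell(h,w)\ell(h',w)\big].$$
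The next two results adapt the majority-of-three analysis of [9, 10] to this loss. Both are proved in Appendix B.

**Lemma 2:** (Overlap Moments). *Let $h,h'$ be the outputs of one consistent rule on two independent samples of size $m$. For every integer $k\ge1$,*
$$\mathbb E\langle h,h'\rangle^k\le\Big(C\,\frac{d\log(2/\kappa)+k}{m}\Big)^k.$$

**Theorem 2:** (Deterministic Prediction Above Factor Two). *Let $\beta>1$. The coordinatewise median of three hypotheses, trained by one consistent rule on independent samples, succeeds with discount $\beta$, given*
$$\frac C\varepsilon\Big(d\log\frac4{(\beta-1)\rho}+\log\frac1\delta\Big)$$
*examples.*

### 4.2 Removing the Logarithm: Arbitrary Discount Case

If we predict with a randomly chosen hypothesis, the error probability is the average of the individual error probabilities. These lie in $[0,1]$. As in [5], the discount therefore absorbs a fraction of order $\gamma$ of invalid hypotheses.

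A direct analysis of a plain ensemble loses a factor $\log(1/\gamma)$, caused by examples on which a small fraction of the ensemble is invalid. To avoid this loss we repeatedly shrink the ensemble, so that such fractions are unlikely to persist. The following lemma does this without knowing the test example.

**Lemma 3:** (Oblivious Partitions). *Let $(h_\sigma)_{\sigma\in V}$ be a finite family in $\mathcal H$, and let $r\in(0,1]$. There is a random partition of $V$ into at most $(60/r)^d$ cells with the following property. Choose a cell with probability proportional to its size, and draw $\sigma,\sigma'$ independently and uniformly from it. Then, for every example $w$,*
$$\mathbb E\,|\operatorname{err}(h_\sigma,w)-\operatorname{err}(h_{\sigma'},w)|\le r.$$

*Proof.* Consider a zero-sum game. One player chooses a partition with at most $(60/r)^d$ cells, and the other chooses a pair $(z,y)$. The payoff is $\mathbb P_{\sigma,\sigma'}\{(z,y)\in E(h_\sigma)\triangle E(h_{\sigma'})\}$. The game is finite, since $(z,y)$ matters only through its membership in finitely many sets.

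Against any mixed strategy $\nu$, Lemma 1(a) supplies a partition with payoff at most $r$. By the minimax theorem, one random partition has payoff at most $r$ against every $(z,y)$. Integrating over $z\sim\mu_x$ proves the claim. ∎

**Nested Averaging.** Set $K=\lceil8/\gamma\rceil$. Let $v(j)$ be the largest integer $i$ such that $2^i$ divides $j$.

1. Arrange $2m$ examples in pairs $(w_{i,0},w_{i,1})$, $i\in[m]$. For each $\sigma\in V_0=\{0,1\}^m$, let $h_\sigma$ be the output of the consistent rule on $(w_{i,\sigma_i})_{i\in[m]}$.
2. For $j=1,\dots,K$, partition $V_{j-1}$ by Lemma 3 with $r=128^{-v(j)}$. Let $V_j$ be a cell chosen with probability proportional to its size.
3. Output the predictor $g$ that, on input $z$, draws $j$ uniformly from $[K]$, draws $\sigma$ uniformly from $V_j$, and returns $h_\sigma(z)$.

Appendix C proves its guarantee.

**Theorem 3:** (Randomized Prediction at Any Discount). *Run steps 2 and 3 independently $\lceil\log_2(3/\delta)\rceil$ times, and keep the predictor with the smallest empirical $R_{(1+\beta)\rho}$ on a validation sample. This learner succeeds with discount $\beta$, given a total of*
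$$\frac C\varepsilon\Big(\frac d\gamma+\log\frac1\delta\Big)$$
*examples.*

**Remark 2:** Theorems 1 and 3 do not use the shape of the accepted regions. They hold for any output space and any output dissimilarity.

## 5 Lower Bounds and Optimal Rates

Both lower bounds use binary classification on a finite domain. Their proofs are in Appendices D and E.

**Theorem 4:** (Lower Bound Below Factor Two). *Let $\rho\le1/4$ and $0<\beta<1$. Let $L\ge2$ be even, with $3^L\le1/(6\varepsilon)$. Then $\mathcal M_{\rm det}>dL/(80\varepsilon)$. If also $L\le1/(6\beta)$, then $\mathcal M_{\rm rand}>dL/(80\varepsilon)$.*

A two-point testing argument covers the remaining range, where $\beta$ is much smaller than $\varepsilon$.

**Proposition 1:** (Very Small Discounts). *If $\rho\le1/4$ and $\beta\le1/2$, then $\mathcal M_{\rm rand}>d\lfloor\log_2(1/\beta)\rfloor/(16\varepsilon)$.*

**Theorem 5:** (Optimal Sample Complexity). *Fix $\rho\in(0,1/4]$. For all $0<\beta<1$, with constants depending only on $\rho$,*
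$$\mathcal M_{\rm det}=\Theta\left(\frac{d\log\frac1{\beta\varepsilon}+\log\frac1\delta}{\varepsilon}\right),\qquad
\mathcal M_{\rm rand}=\Theta\left(\frac{d\min\{\frac1\beta,\log\frac1{\beta\varepsilon}\}+\log\frac1\delta}{\varepsilon}\right).$$
*For each fixed $\beta>1$ with $(1+\beta)\rho<1/2$, both are $\Theta\big((d+\log\frac1\delta)/\varepsilon\big)$.*

*Proof.* The upper bounds follow from Theorems 1–3 and $\mathcal M_{\rm rand}\le\mathcal M_{\rm det}$.

Take binary classification with $\mu_x$ the point mass at $x$. Since $(1+\beta)\rho<1/2$, rounding a successful predictor to its most likely output gives an ordinary PAC learner. Hence $\mathcal M_{\rm rand}=\Omega((d+\log(1/\delta))/\varepsilon)$ by the classical lower bound [11].

Now apply Proposition 1, and Theorem 4 with the largest admissible $L$. For randomized predictors, use
$$\min\{\tfrac1\beta,\log\tfrac1{\beta\varepsilon}\}\le\log\tfrac1\beta+\min\{\tfrac1\beta,\log\tfrac1\varepsilon\}.$$
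Whenever $\beta$ is too large for one of these results to apply, we have $\beta>1/12$, and the classical bound covers the corresponding term. ∎

**Remark 3:** The constants in Theorem 4 do not depend on $\rho$. On a finite domain, $\rho=0$ is worst-case robustness, where no logarithm is needed [1, 2]. For deterministic predictors, an arbitrarily small positive $\rho$ is therefore harder than the worst case, even when the learner is allowed $1.99\rho$.

## 6 Related Works

Robey et al. [3] introduced the probabilistically robust loss and exhibited classes for which it is easier to learn than the worst-case loss. The closest work is that of Raman et al. [4], from which we take the relaxed model and the use of an intermediate Lipschitz loss. Their upper bound also covers the agnostic case, and their impossibility result concerns proper learners without a discount. Theorem 1 is a routine covering-number sharpening of their bound in the realizable case. The worst-case results of Montasser [1] and of Hanneke and Shaeiri [2] do not extend to $\rho>0$ below factor two, by Theorem 4. The discounted certificate of [5] concerns a fixed trained model and does not address generalization.

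Among the techniques, the subsampled ensemble is a form of bagging, whose PAC optimality is due to Larsen [12] and whose use for worst-case robustness is due to [1]. Bounding the overlap of independent consistent hypotheses is the method of Aden-Ali et al. [9], and Lemma 2 follows the moment approach of Rawal and Zhivotovskiy [10]. Lemma 3 is in the spirit of the low-crossing structures of Chazelle and Welzl [13]. A factor $\log(1/\varepsilon)$ is known to be necessary for some proper learning problems [14], whereas Theorem 4 allows every deterministic predictor. Its hidden target resembles the hidden path of Arias-Castro et al. [15].

## 7 Conclusion

We determined the realizable sample complexity of discounted probabilistically robust learning, jointly in $d,\beta,\varepsilon,\delta$, for every factor below two. Two is the threshold for the classical rate with deterministic predictors. Randomized predictors reach that rate at every fixed positive discount.

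The deterministic rate at exactly $\beta=1$ remains open, and we have not optimized the dependence on $\rho$ in the upper bounds. Our lower bounds use discrete perturbations, so particular laws such as the Gaussian may admit better rates. Nested averaging uses an exponentially large ensemble, and we make no claim of computational efficiency.

## A Proof of the Bound for One Hypothesis

For every $w=(x,y)$,
$$|\ell(h,w)-\ell(h',w)|\le\kappa^{-1}\,\mathbb P_{z\sim\mu_x}\{(z,y)\in E(h)\triangle E(h')\}.$$
Given an empirical measure on examples, apply Lemma 1(a) to the induced law of $(z,y)$. It shows that the functions $\ell(h,\cdot)$ have covering numbers at most $(60/(\kappa r))^d$. A consistent hypothesis has zero ramp loss on the sample. Lemma 1(b) therefore gives, for $m$ i.i.d. examples from any distribution,
$$\mathbb P\{\text{some consistent }h\text{ has }\mathbb E_w\ell(h,w)>u\}\le\Big(\frac C{\kappa u}\Big)^de^{-um/C}.\tag{1}$$
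Take $\kappa=\gamma$, so that $R_{\rho+\gamma}(h)\le\mathbb E_w\ell(h,w)$, and take $u=\varepsilon$. This proves Theorem 1. ∎

## B Proofs for the Large Discount Case

*Proof of Lemma 2.*

**Localization.** Fix a set $B$ of examples and $\eta\in(0,1]$, and put $\Lambda=d\log\frac2{\kappa\eta}$. We claim that, for a large absolute constant $C_1$ and every $s\ge0$, with probability at least $1-2e^{-s}$,
$$\mathbb E_w[\ell(h,w)\mathbf 1_B(w)]\le\frac\eta2D(B)+\frac{C_1(\Lambda+s)}m.\tag{2}$$
This is trivial if $mD(B)\le C_1(\Lambda+s)$. Otherwise, by Chernoff's bound, at least $mD(B)/2$ examples lie in $B$, except with probability $e^{-s}$. Given their number, they are i.i.d. from $D(\cdot\mid B)$. Apply (1) to them with
$$u=\frac\eta2+\frac{C_1(\Lambda+s)}{mD(B)}.$$
If $u\ge1$ there is nothing to prove. Otherwise the failure probability is at most $(2C/(\kappa\eta))^de^{-C_1(\Lambda+s)/(2C)}\le e^{-s}$. This proves (2).

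**Reweighting.** Let $W\in[0,1]$ be a function of the training sample with mean $p>0$. Put $q(w)=\mathbb E[W\ell(h,w)]/p$, and take $B=\{q\ge\eta\}$, which does not depend on the sample.

Under the sample law reweighted by $W/p$, inequality (2) fails with probability at most $\min\{1,2e^{-s}/p\}$. The integral of this bound over $s\ge0$ is $1+\log(2/p)$. Taking reweighted expectations gives
$$\eta D(B)\le\mathbb E_w[q(w)\mathbf 1_B(w)]\le\frac\eta2D(B)+\frac{C_1(\Lambda+1+\log(2/p))}m.$$
Hence $D\{q\ge\eta\}\le C(\Lambda+\log(1/p))/(\eta m)$. Since $q\le1$, every exponent $a\ge3/2$ satisfies
$$\mathbb E_w\,q(w)^a\le\frac32\int_0^1\sqrt\eta\,D\{q\ge\eta\}\,d\eta\le C\,\frac{d\log(2/\kappa)+\log(1/p)}m.\tag{3}$$

**Moments.** Draw $w_1,\dots,w_k$ independently from $D$. Put $p_0=1$ and $p_j=\mathbb E_h\prod_{i\le j}\ell(h,w_i)$. Since $h$ and $h'$ are i.i.d., $\mathbb E\langle h,h'\rangle^k=\mathbb E\,p_k^2$.

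Condition on $w_1,\dots,w_{j-1}$ and apply (3) with $W=\prod_{i<j}\ell(h,w_i)$. Using $\log(1/p)\le2k\,p^{-1/(2k)}$, we obtain, for $a\ge3/2$,
$$\mathbb E[p_j^a\mid w_1,\dots,w_{j-1}]\le C\,\frac{d\log(2/\kappa)+2k}m\;p_{j-1}^{\,a-1/(2k)}.$$
This also holds when $p_{j-1}=0$. Apply it for $j=k,\dots,1$, starting from $a=2$. The exponent never falls below $3/2$, and the lemma follows. ∎

*Proof of Theorem 2.* Set $\kappa=(\beta-1)\rho/2$, and let $f$ be the median of $h_1,h_2,h_3$. If $f(z)$ leaves a product of intervals, then at least two of the $h_i(z)$ leave it. Thus $E(f)\subseteq E(h_i)\cup E(h_j)$ for every $i\ne j$.

If two of the hypotheses have error at most $\rho+\kappa$ at $w$, it follows that $\operatorname{err}(f,w)\le2\rho+2\kappa=(1+\beta)\rho$. Otherwise two of them have ramp loss one at $w$. Consequently
$$R_{(1+\beta)\rho}(f)\le\sum_{i<j}\langle h_i,h_j\rangle.$$
Apply Lemma 2 with $k=\lceil\log(3/\delta)\rceil$. By Markov's inequality, each overlap is at most $eC(d\log(2/\kappa)+k)/m$, except with probability $e^{-k}\le\delta/3$. ∎

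## C Proof of the Nested Averaging Guarantee

Set $\kappa=\gamma/2$ and $k=9dK+\lceil\log(3/\delta)\rceil$. Note that $d\log(2/\kappa)\le k$.

**The ensemble has small overlaps.** Define
$$Z=\big(\mathbb E_{\sigma,\sigma'}\langle h_\sigma,h_{\sigma'}\rangle^k\big)^{1/k},$$
where $\sigma,\sigma'$ are independent and uniform on $V_0$. Condition on $\sigma,\sigma'$ and on the examples they share. Then $h_\sigma$ and $h_{\sigma'}$ are the outputs of one consistent rule on two independent samples, whose size is the Hamming distance between $\sigma$ and $\sigma'$.

This distance is below $m/4$ with probability at most $e^{-m/8}\le(8k/m)^k$, and overlaps never exceed one. Lemma 2 therefore gives $\mathbb EZ^k\le(Ck/m)^k$. By Markov's inequality, with probability at least $1-\delta/3$,
$$Z\le Ck/m.\tag{4}$$
Fix a training sample satisfying (4). Until the validation step, probabilities refer to step 2 of the algorithm.

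**Two martingales.** For an example $w$, define
$$U_j=\frac1{|V_j|}\sum_{\sigma\in V_j}\ell(h_\sigma,w),\qquad M_j=\frac1{|V_j|}\sum_{\sigma\in V_j}(\operatorname{err}(h_\sigma,w)-\rho-\kappa)_+.$$
Let $\mathcal F_j$ be the history of the first $j$ rounds. Cells are chosen in proportion to their size, so both sequences are martingales. A positive term of $M_j$ has ramp loss one, so $0\le M_j\le U_j\le1$. By the definition of $g$,
$$\operatorname{err}(g,w)\le\rho+\frac\gamma2+\frac1K\sum_{j=1}^KM_j.\tag{5}$$

**The last cell is not too small.** Put $s(w)=\mathbb E\,U_K^2$. Given $\mathcal F_{j-1}$, the mean of $|V_{j-1}|/|V_j|$ is the expected number of nonempty cells. Since $\sum_{j\le K}v(j)\le K$,
$$\mathbb E\frac{|V_0|}{|V_K|}\le\prod_{j=1}^K\big(60\cdot128^{v(j)}\big)^d\le7680^{dK}\le e^k.$$
For every value of $V_K$, Jensen's inequality gives
$$\mathbb E_wU_K^2=\frac1{|V_K|^2}\sum_{\sigma,\sigma'\in V_K}\langle h_\sigma,h_{\sigma'}\rangle\le\Big(\frac{|V_0|}{|V_K|}\Big)^{2/k}Z.$$
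Since $2/k\le1$, a second application yields
$$\mathbb E_w\,s(w)\le e^2Z.\tag{6}$$

**Partitioning suppresses a minority's excess error.** Fix $w$. If $U_j\le1/2$, then at least half of $V_j$ has error below $\rho+\kappa$. For independent uniform $\sigma,\sigma'\in V_j$, we then have
$$\mathbb E_{\sigma,\sigma'}|\operatorname{err}(h_\sigma,w)-\operatorname{err}(h_{\sigma'},w)|=2\,\mathbb E_{\sigma,\sigma'}(\operatorname{err}(h_\sigma,w)-\operatorname{err}(h_{\sigma'},w))_+\ge M_j.$$
Lemma 3 now gives
$$\mathbb E\big[M_j\mathbf 1\{U_j\le1/2\}\mid\mathcal F_{j-1}\big]\le128^{-v(j)}.\tag{7}$$

**The excess error does not persist.** Let $A_0$ be the event that $U_j>1/2$ for some $j\in[K]$. Doob's maximal inequality for $U_j^2$ gives $\mathbb P(A_0)\le4s(w)$.

For $i\ge1$, let $\tau_i$ be the first $j\in[K]$ with $M_j>4^{-i}$, or infinity if there is none. Since $M_j\le U_j$, the same inequality gives $\mathbb P\{\tau_i<\infty\}\le16^is(w)$. Let $a_i$ be the smallest multiple of $2^i$ strictly greater than $\tau_i$, and define
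$$A_i=\big\{a_i\le K,\ \ U_{a_i}\le1/2,\ \ M_j>4^{-i}\text{ for some }a_i\le j\le K\big\}.$$
Given $\mathcal F_a$, the nonnegative martingale $(M_j)_{j\ge a}$ exceeds $4^{-i}$ with probability at most $4^iM_a$. The event $\{a_i=a\}$ belongs to $\mathcal F_{a-1}$, and it is empty unless $v(a)\ge i$. By (7),
$$\mathbb P(A_i)\le4^i\sum_{a\le K}\mathbb E\big[\mathbf 1\{a_i=a\}\,M_a\,\mathbf 1\{U_a\le1/2\}\big]\le4^i\,128^{-i}\,16^i\,s(w)=2^{-i}s(w).$$
The union of $A_0,A_1,\dots$ thus has probability at most $5s(w)$.

Outside this union, every $j$ with $M_j>4^{-i}$ lies in $[\tau_i,a_i)$, so there are at most $2^i$ such indices. Grouping the positive $M_j$ by the ranges $(4^{-i},4^{1-i}]$ gives
$$\sum_{j=1}^KM_j\le\sum_{i\ge1}2^i\,4^{1-i}=4.$$
Since $K\ge8/\gamma$, inequality (5) then gives $\operatorname{err}(g,w)\le\rho+\gamma$. Integrating over $w$ and using (6) and (4), we conclude that
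$$\mathbb E\,R_{\rho+\gamma}(g)\le5e^2Z\le Ck/m.$$

**Validation.** Choose $m=O(k/\varepsilon)$ so that the last bound is at most $\varepsilon/8$. Each run then has risk at most $\varepsilon/4$ with probability at least $1/2$. Among $T=\lceil\log_2(3/\delta)\rceil$ runs, one has this property except with probability $\delta/3$.

Take $C\log(T/\delta)/\varepsilon$ fresh examples. By Chernoff's bound, except with probability $\delta/3$, that run has empirical risk at most $\varepsilon/2$, while every run with risk above $\varepsilon$ has empirical risk above $\varepsilon/2$. The selected predictor therefore succeeds. Since $k=O(d/\gamma+\log(1/\delta))$, Theorem 3 follows. ∎

## D Proof of the Lower Bound Below Factor Two

We may assume that predictors output only $0$ or $1$, because replacing any other output by $0$ cannot increase an error. We specify each example by its perturbation law and its label. Formally, its input is an extra point on which every hypothesis is zero.

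**The class.** There are two anchor points $o_0,o_1$, with $h(o_y)=y$ for every hypothesis. There are also $d$ blocks, each a copy of $\{0,1,\dots,3^L\}$. Both endpoints of each block are identified with $o_0$. A hypothesis chooses a threshold $\theta\in[3^L]$ separately in each block, and labels that block by
$$h(i)=(i+\mathbf 1\{i\ge\theta\})\bmod2.$$
Both endpoints receive label $0$, as required. Up to fixed label flips, each block carries a class of thresholds, so the VC dimension is $d$.

**The examples.** At level $j\in[L]$, divide $(0,3^L]$ into $3^j$ intervals $(a,b]$ of equal length. All these lengths are odd. The example of an interval has label $y=b\bmod2$. Its perturbation law puts mass $\rho$ on $a$, mass $\rho$ on $b$, and mass $1-2\rho$ on $o_y$.

For a predictor $f$, put $\varphi(i)=\mathbb P\{f(i)\ne i\bmod2\}$. Since $a$ and $b$ have opposite parity, the error on this example satisfies
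$$\operatorname{err}(f,w)\ge\rho\,\big(1+\varphi(b)-\varphi(a)\big).\tag{8}$$
Equality holds for hypotheses in the class. Such a hypothesis therefore has error exactly $\rho$ unless $\theta\in(a,b]$.

**The distribution.** Choose the $d$ target thresholds independently and uniformly. In each block, give mass $p=4\varepsilon/(dL)$ to every interval that does not contain the target threshold. The total mass of these intervals does not depend on the target, and is at most $\frac32\,3^Ldp\le1/2$. Give the remaining mass to the *anchor example*, which has label $0$ and is always perturbed to $o_0$. This distribution is realizable.

**Every predictor violates many intervals.** A predictor whose error on the anchor example exceeds $(1+\beta)\rho$ has risk at least $1/2>\varepsilon$. Consider any other predictor $f$. Call $(a,b]$ *steep* if $\varphi(b)-\varphi(a)>\beta$. By (8), the error on a steep interval exceeds $(1+\beta)\rho$. We claim that each block has at least $L$ steep intervals.

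If $f$ is deterministic, then $f(o_0)=0$. So $\varphi$ takes values in $\{0,1\}$, with $\varphi(0)=0$ and $\varphi(3^L)=1$. At every level some interval has increment $1>\beta$, which proves the claim.

If $f$ is randomized and $\beta\le1/(6L)$, then
$$\varphi(3^L)-\varphi(0)=1-2\,\mathbb P\{f(o_0)=1\}\ge1-2(1+\beta)\rho\ge\frac{1-\beta}2.$$
Suppose that fewer than $L$ intervals are steep. Start with the three intervals of level one, and repeatedly replace a steep interval by its three children. We never meet a steep interval of level $L$, because it and its ancestors would be $L$ steep intervals. The process therefore ends with a partition into at most $2L+1$ intervals, none of them steep. Summing their increments gives $(1-\beta)/2\le(2L+1)\beta$, that is, $(4L+3)\beta\ge1$. This contradicts $L\ge2$ and $\beta\le1/(6L)$.

**The learner cannot find the target.** Suppose that the sample size satisfies $n\le dL/(80\varepsilon)$, so that $np\le1/20$. Select $L$ steep intervals in each block, by a rule that depends only on the output $f$. Select none if $f$ fails on the anchor example. Call a block *hit* if a selected interval of level above $L/2$ contains its target threshold.

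Fix one block and the targets of the other blocks. Modify $D$ by giving mass $p$ also to the $L$ intervals that contain this block's threshold $\theta$. The resulting measure $Q$ satisfies $D\le Q$, has total mass $1+Lp$, and does not depend on $\theta$. For a fixed sample and fixed training randomness, at most a fraction $L\,3^{-L/2-1}$ of the values of $\theta$ produce a hit. Bounding $D^n$ by $Q^n$ and then averaging over $\theta$ gives
$$\mathbb P\{\text{hit}\}\le(1+Lp)^n\,L\,3^{-L/2-1}\le e^{L/20}\,L\,3^{-L/2-1}\le\frac14.$$
The last inequality holds at $L=2$, and its left side decreases along even $L$.

By Markov's inequality, with probability at least $1/2$, more than $d/2$ blocks are not hit. In such a block at most $L/2$ selected intervals contain the threshold, since only one interval per level does. At least $L/2$ selected intervals therefore have mass $p$. Thus either $f$ fails on the anchor example, or
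$$R_{(1+\beta)\rho}(f)>\frac d2\cdot\frac L2\cdot p=\varepsilon.$$
Some fixed target consequently makes the learner fail with probability at least $1/2>\delta$. This proves Theorem 4. ∎

## E Proof of the Lower Bound for Very Small Discounts

We keep the anchors and conventions of Appendix D. Let $J=\lfloor\log_2(1/\beta)\rfloor$. For each site $(b,j)\in[d]\times[J]$, create points $(b,j,a,c)$ with $a\in\{0,1\}^J$ and $c\in\{0,1\}$. The default label of such a point is $c$.

A hypothesis chooses $\theta_1,\dots,\theta_d\in\{0,1\}^J$. It gives the label $\theta_{b,j}$ to both points $(b,j,\theta_b,c)$, and the default label to all other points. Each point with first index $b$ departs from its default for at most one value of $\theta_b$. Hence no two points with the same first index are shattered, and the VC dimension is at most $d$.

Let $w_{b,j,y}$ be the example with label $y$ whose perturbation law puts mass $\rho/(2^J-1)$ on each point of site $(b,j)$, and the rest on $o_y$. The site receives mass at most $4\rho\le1$. The hypothesis indexed by $\theta$ has error exactly $\rho$ on $w_{b,j,\theta_{b,j}}$. On the other hand, every predictor satisfies
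$$\operatorname{err}(f,w_{b,j,0})+\operatorname{err}(f,w_{b,j,1})\ge\frac{2^{J+1}\rho}{2^J-1}>2(1+\beta)\rho.$$
At each site it therefore fails on at least one of the two examples.

Choose $\theta$ uniformly. Give mass $4\varepsilon/(dJ)$ to each $w_{b,j,\theta_{b,j}}$, and the rest to the anchor example. If $n\le dJ/(16\varepsilon)$, Markov's inequality shows that more than half the sites are unseen with probability at least $1/2$.

Given the sample and the learner's output, the target bits at unseen sites are independent and uniform. With conditional probability at least $1/2$, the predictor therefore fails on at least half of these sites, and its risk exceeds $\varepsilon$. Some fixed target gives failure probability at least $1/4>\delta$. This proves Proposition 1. ∎
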